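# Streaming at Full Capacity over Random Regular Digraphs with Delay Optimal up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Srikant showed that a peer-to-peer network formed by $M\ge2$ random 1-regular digraphs can serve all but an $o(1)$ fraction of its $N$ peers at the maximum rate with $O(\log N)$ delay. We remove the exceptional fraction and determine the delay up to an additive constant. For fixed $M\ge 2$ and a fixed set of peers, we give a distributed algorithm with the following guarantees, which hold with high probability. Every peer receives at a rate equal to its number of incoming edges other than loops. For every $j$, the $j$-th largest delay is at most $\log_M N+\log_M\ln(2N/j)+O(1)$. For $j\le N/2$, the distances from the source satisfy a matching lower bound. The worst delay is therefore $\log_MN+\log_M\ln N+O(1)$. The results also hold for the union of $M$ random Hamiltonian cycles. That graph has no loops, and we obtain $M$ edge-disjoint spanning arborescences whose depths exceed that of a shortest-path tree by only a constant.

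## I. Introduction

Take $N$ peers, pick $M\ge2$ independent random permutations of them, and join each peer to its $M$ images by directed edges of unit capacity. One peer is the source of a live stream. The stream cannot run faster than rate $M$, and at that rate every edge into a receiver must carry new data all the time. If the permutations are Hamiltonian cycles, rate $M$ is reached by sending one substream around each cycle, but the delay is then $N-1$. A single chunk flooded over all edges needs only logarithmic time. How much of this speed must be given up in order to stream at full rate?

Law and Siu [3] showed that superposed random cycles are easy to maintain in a peer-to-peer (P2P) network. On this topology, Kim and Srikant [2] obtained $O(\log N)$ delay at any fixed fraction of the capacity below one, with a constant that diverges as the fraction tends to one. In [1] they reached the full rate on random permutations, with a delay bound of about $\log_2N+\ln N$ for $M=2$. However, that guarantee excludes an $o(1)$ fraction of the peers, and some peers may never receive part of the stream. The remedy suggested in [1] uses extra edges and is supported by simulations.

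We show that, for fixed $M$, full rate costs only a constant number of time slots. Our algorithm adds no edges and serves every peer at the full capacity of its incoming edges. Its worst delay is within a constant of the largest distance from the source. The same holds for the average delay and for every quantile from the median upward. The algorithm runs on a fixed set of peers in $O(\log^2N)$ rounds of communication between neighbors.

We next relate this to other work. When the overlay can be designed or rewired, logarithmic delay is obtained by building several trees, as in SplitStream [4] and in the distributed algorithms of [5], [6]. On the complete graph, epidemic schemes attain near-optimal rate and delay [7]. Our overlay, in contrast, is given and has constant degree. For a given graph, Edmonds' theorem [8] determines the number of edge-disjoint spanning arborescences but does not control their depth. The shallow tree packings of [9]–[11] apply to other or more general graphs, and lose multiplicative factors in rate or depth. On the side of distances, the $\log\log N$ term is familiar from the diameter of undirected random regular graphs [12], and the leading term for random digraphs is given in [13]. We know of no earlier proof that the present networks support full rate to all loop-free peers with even $O(\log N)$ delay.

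Several of our ingredients are borrowed. Seeding the flows with a breadth-first tree, and letting the other peers choose obliviously, is the idea of the algorithm in [1]. Confining failures to small regions and repairing them follows Beck [14]. Our certificates are in the spirit of the witness trees of Moser and Tardos [15], and the repair uses an exponential potential of Erdős–Selfridge type [16]. The difficulty specific to our problem is that no edge is spare. Repairing one flow displaces another, and a repair inside the seed tree can disturb polynomially many peers.

Section II describes the model and the algorithm, and Section III states the main results. Section IV presents the steps of the proof, with the longer arguments deferred to the appendix. Section V concludes.

## II. System Model

Throughout, $M\ge2$ is fixed and $N$ is large. Constants depend only on $M$ unless stated otherwise. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

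### A. Peer Pairing

The set $V$ of $N$ peers contains the source $s$. The network $G$ is the union of $M$ independent 1-regular digraphs on $V$, called *layers*. Parallel edges are kept. We consider the topologies produced by the pairing algorithms of [1] and [2], respectively:

- In the *permutation model*, each layer is a uniformly random permutation.
- In the *Hamiltonian model*, each layer is a uniformly random directed Hamiltonian cycle.

The second model is the first conditioned on an event of probability $N^{-M}$. If $(u,v)$ is an edge, we call $u$ a *parent* of $v$ and $v$ a *child* of $u$. A peer with a loop is *looped*. The permutation model has $M$ loops on average, and a loop delivers nothing.

### B. Chunk Dissemination Algorithm

In each time slot the source generates one chunk of each of $M$ flows, and each edge can carry one chunk. Every peer other than $s$ assigns the $M$ flows bijectively to its $M$ incoming edges. A chunk is forwarded, in the slot after it is received, on all outgoing edges assigned to its flow. It remains to choose the assignment.

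The algorithm uses a large constant $L=L(M)$, fixed in Proposition 1, and the parameters
$$r=\Big\lfloor\log_M\frac{N}{200M^2}\Big\rfloor,\qquad d_0=\Big\lfloor\tfrac13\log_MN\Big\rfloor .$$
A directed cycle is *short* if its length is at most $\ln\ln N$.

**Phase 1: the seed tree.** Start with $T=\{s\}$. For $d=0,\dots,r-1$, run stages $(d,1),\dots,(d,M)$. In stage $(d,m)$, every peer of depth $d$ invites its layer-$m$ child. The child refuses if it is already in $T$. Otherwise it joins $T$ at depth $d+1$ through that edge.

Let $T_f$ consist of $s$ and the subtree attached to $s$ by its layer-$f$ outgoing edge. In the *default assignment*, each peer gives flow $m$ to its layer-$m$ incoming edge. The exception is that a peer of $T_f$ whose incoming tree edge lies in layer $m$ exchanges flows $f$ and $m$. Thus all tree edges of $T_f$ have default flow $f$.

We use the following terms.

- The *height* $a(v)$ is $r$ minus the depth of $v$ if $v\in T$, and is $0$ otherwise. A peer is *tall* if $a(v)\ge L$.
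- The *crown* is the set of peers of depth at most $d_0$. An edge is *open* unless it enters $s$ or is a tree edge entering a crown peer.
- The *$f$-trail* of $v$ starts at $v$ and follows default flow-$f$ edges backward. It stops on reaching $T_f$ or after $L$ edges, and it *fails* if it does not reach $T_f$. A trail uses only non-tree edges.

**Phase 2: the hot set.** For $X\subseteq V\setminus\{s\}$, let $G[X]$ be the digraph of open edges within $X$. For $v\in X$, let $U=U_X(v)$ be the subgraph of $G[X]$ induced by the peers that can reach $v$ in $G[X]$. Define the *load*
$$w_X(v)=2|V(U)|+\sum_{\text{non-tree }(u,y)\in E(U)}a(u)+r\operatorname{cyc}(U),$$
where $\operatorname{cyc}(U)=|E(U)|-|V(U)|+1$ is the dimension of the undirected cycle space. The load is nondecreasing in $X$, and $w_X(u)\le w_X(v)$ for $u\in U$.

The set $X$ *triggers* a peer $v$ outside the crown if

- **(T1)** $v\in X$ and $Mw_X(v)>a(v)$, or
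- **(T2)** $v$ is not tall and has a non-tree incoming edge from $X$.

It *releases* the triggered peers and all their descendants in $T$. It *taints* a peer $u$ if some trail of $u$ contains a peer that is in $X$ or is released by $X$. Let $\Psi(X)$ be the set of peers $v\ne s$ such that

- **(H1)** some trail of $v$ fails, or
- **(H2)** $v$ is tall and has a non-tree incoming edge from $X$, or
- **(H3)** two different walks, each of two open edges, start at peers tainted by $X$ and end at $v$.

The map $\Psi$ is monotone, so the sets $H_0=\emptyset$, $H_i=\Psi(H_{i-1})$ increase to a fixed point $H$. The peers of $H$ are *hot*, and all others are *cold*. A looped peer other than $s$ is hot by (H1). When no set is mentioned, the terms above refer to $H$. We write $U(v)=U_H(v)$, $w(v)=w_H(v)$ and
$$\bar w(v)=w(v)+a(v).$$

**Phase 3: repair.** Unreleased peers and looped peers keep the default assignment. The hot peers decide first, one strong component $S$ of $G[H]$ at a time, with upstream components first.

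Define the *lag* $\delta_f(v)$ to be $0$ if $v$ is cold, or if $v$ is an unreleased peer of $T_f$. Otherwise let $\delta_f(v)=1+\delta_f(p)$, where $p$ is the tail of the edge to which $v$ assigns $f$. Put
$$W(v)=\sum_f M^{\delta_f(v)},$$
omitting any flow that $v$ assigns to a loop. The rules are as follows.

- **(R1)** A hot peer that is not looped but has a looped parent $p$ gives the edge from $p$ a flow different from that of the loop.
- **(R2)** Any other released, loop-free hot peer $v$ with $S=\{v\}$ chooses an assignment minimizing $W(v)$.
- **(R3)** Suppose $|S|\ge2$. On every short cycle of $G[S]$ other than a loop, two peers are selected, and they give flows 1 and 2 to their incoming edges on that cycle. We *mark* the selected peers, the crown peers of $S$, the peers of $S$ with a looped parent, those with at least two incoming edges in $G[S]$, and the one with the least identifier. Marked peers that are not selected keep the default unless (R1) applies. An unmarked peer has a unique incoming edge $e$ in $G[S]$. If its tail $p$ is also unmarked, the peer waits for $p$ and gives $e$ a flow different from that of the incoming edge of $p$ in $G[S]$.
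- **(R4)** Finally, let $v$ be cold and released. Since (H3) fails, there is at most one open walk $u\to p\to v$ with $u$ tainted. If there is one, $v$ waits for $p$ and gives $(p,v)$ a flow different from that of $(u,p)$.

All remaining choices follow a fixed tie-breaking rule. We will show that these rules are consistent w.h.p.

Rule (T1) is what protects the seed tree. A peer of height $a$ may have about $M^a$ descendants, so if it is tall, only a load of order $a$ can trigger it.

## III. Streaming Rate and Delay

As in [1], *flow graph $f$* consists of the edges assigned flow $f$. Let $h_f(v)$ be the distance from $s$ to $v$ in this graph. Each edge serves one flow, so no queue builds up, and every flow-$f$ chunk reaches $v$ after $h_f(v)$ slots. The *delay* of $v\neq s$ is the maximum of $h_f(v)$ over the flows that $v$ does not assign to a loop.

**Theorem 1.** *For every fixed $M\ge2$ there is a constant $C$ such that the following hold w.h.p. in both models.*

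1. *Every peer $v\ne s$ receives every flow that it does not assign to a loop. In particular, every loop-free peer receives at rate $M$.*
2. *For all $1\le j\le N-1$, the $j$-th largest delay is at most*
$$\log_MN+\log_M\ln(2N/j)+C .$$
3. *If the peers know $N$ and have distinct $O(\log N)$-bit identifiers, they can compute the assignment in $O(\log^2N)$ synchronous rounds, sending $O(\log^2N)$ bits per edge per round.*

The rate in part 1 is the largest possible for each peer. The next theorem gives the lower bound on delay. It applies to every scheme on $G$, with or without coding, because information moves at most one hop per slot.

**Theorem 2.** *For every fixed $M\geq 2$ there is a constant $C'$ such that, w.h.p. in both models, for all $1\le j\le N/2$ the $j$-th largest distance from $s$ in $G$ is at least $\log_MN+\log_M\ln(2N/j)-C'$.*

**Corollary 1.** *For fixed $M\ge2$, w.h.p. the maximum delay is $\log_MN+\log_M\ln N+O(1)$ and the average delay is $\log_MN+O(1)$. Both are optimal on $G$ up to an additive constant. In the Hamiltonian model, the flow graphs are w.h.p. $M$ edge-disjoint spanning arborescences of depth at most $\max_v\operatorname{dist}(s,v)+O(1)$.*

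*Proof.* For the maximum, take $j=1$ in both theorems. For the average, note that $\sum_j\ln(2N/j)=O(N)$, and that at most $2M^d$ peers lie within distance $d$ of $s$. ∎

## IV. Depth of a Flow Graph

The proof of Theorem 1 has three steps.

**Step 1:** Given the seed tree, every new backward step along a non-tree edge lands in a prescribed $T_f$ with probability bounded away from zero.

**Step 2:** A large load requires many backward steps with few changes of flow. By Step 1, this is exponentially unlikely.

**Step 3:** Cold peers have delay at most $r+O(1)$, and a hot peer $v$ has delay at most $r+\log_M\bar w(v)+O(1)$.

### A. Expansion of the Seed Tree

Let $R_d$ be the number of refused invitations sent from depth $d$. Call $T$ *good* if
$$R_d=0\quad(d\le d_0),\qquad R_d\le\tfrac1{24}(3/4)^{r-d}M^d\quad(d<r).$$

**Lemma 1.** *In both models, w.h.p.:*

1. *$T$ is good;*
2. *every set of $k\le3\ln\ln N$ peers spans at most $k$ edges;*
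3. *no crown peer has a parent on a short cycle.*

The proof is in Appendix A. Define the *blocks* to be the components of the forest on $V$ formed by the open tree edges. A block is either a single peer or the subtree of $T$ rooted at a peer of depth $d_0$.

**Lemma 2.** *In the permutation model, condition on a good tree $T$ and on at most $\ln^4N$ further edges. Let $u$ be the tail of a specified non-tree incoming edge that has not been revealed. Then, for every flow $f$, every $i\ge1$ and every block $B$,*
$$P[u\in T_f]\ge\epsilon:=\frac1{400M^4},\qquad P[a(u)=i]\le(3/4)^i,\qquad P[u\in B]\le N^{-0.3}.$$
*The last two bounds also hold for a uniformly random peer $u$.*

The proof is in Appendix B.

### B. Size of the Hot Regions

Assume that $T$ is good. A *rooted subgraph* is a subgraph $\Gamma$ of open edges together with a list of $q\ge1$ *roots*, not necessarily distinct, such that every vertex of $\Gamma$ has a directed path in $\Gamma$ to a root. Let $\Gamma$ have $t$ tree edges and $g$ non-tree edges, and put $n=t+g$. Let $A$ be the sum of the heights of the $q$ roots and of the tails of the $g$ non-tree edges.

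Give each entry of the root list one *virtual* outgoing edge. Every vertex then has out-degree at least one. Define the *excess* and the *cost* by
$$\xi=n+q-|V(\Gamma)|=\sum_{y\in V(\Gamma)}(\operatorname{outdeg}y-1),\qquad \sigma=g+q+A+\xi\ln N .$$
An edge $(u,y)$ of $\Gamma$ is *straight* if $y$ has exactly one outgoing edge, and that edge is not virtual and has the same default flow as $(u,y)$. Otherwise $(u,y)$ is a *bend*.

If $y_1,\dots,y_k$ lie in different components of the forest of tree edges of $\Gamma$, then
$$\sum_i a(y_i)\le t+A. \tag{1}$$
To see this, follow a path from $y_i$ to a root for as long as it uses tree edges. The height drops by one per edge, and we stop at a root or at the tail of a non-tree edge.

We now record why peers become hot. Relative to a set $X$, a *link* at $y$ is a backward walk from $y$ that ends in $X$ and consists of the following parts, in order:

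1. two open edges;
2. an initial part of a trail, possibly empty;
3. a *climb* along open tree edges, possibly empty;
4. at most one non-tree edge.

We require that the top $x$ of a nonempty climb either is not tall, or satisfies $x\in X$ and $Mw_X(x)>a(x)$.

A *reason* for $y$ is a failed trail of $y$ (type 1), a non-tree edge from $X$ to $y$ with $y$ tall (type 2), or a pair of links at $y$ whose initial two-edge walks differ (type 3). Every $y\in\Psi(X)$ has a reason. In case (H3), each link follows a trail from the tainted peer to a peer of $X$ or to a released peer. From a released peer it climbs to a triggered one, and in case (T2) it takes one more edge.

A *certificate* is a set $X\subseteq V\setminus\{s\}$ together with a rooted subgraph $\Gamma$, with roots in $X$, that is the union of $G[X]$ and one reason for each $y\in X$.

**Lemma 3.** *There is a constant $C_1\geq 1$, independent of $L$, such that if $\ln N\ge L$, every certificate has $n+q\le C_1\sigma$ and at most $C_1(\sigma/L+q)$ bends.*

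The proof is in Appendix C. A subgraph with few bends has a short description, which makes a union bound possible.

**Proposition 1.** *There are constants $L$, $C_2$ and $c>0$ with the following property. In the permutation model, condition on a good $T$ and choose $q\le\ln^2N$ independent uniform peers. For every $k\ge0$, the probability that they are the roots of a certificate with at most $\ln^4N$ edges and cost at least $k$ is at most $C_2^qe^{-ck}$.*

The proof is in Appendix D. We use this value of $L$ from now on.

**Proposition 2.** *In both models, w.h.p. the sequence $H_i$ stabilizes after $O(\ln N)$ iterations and, for all $1\le j\le|H|$, the $j$-th largest value of $\bar w$ on $H$ is $O(\ln(2N/j))$.*

The proof is in Appendix E.

### C. Distance to the Cold Peers

**Lemma 4.** *Suppose that $T$ is good, that the hot peers have decided, and that all unreleased peers keep the default. Then (R4) terminates in $O(r)$ rounds, and $h_f(v)\le r+2L+2$ for every cold $v$ and every $f$.*

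*Proof.* Suppose $v_0$ waits for $v_1$ and $v_1$ waits for $v_2$, all three being cold and released. Then $v_2$ is tainted. Since $v_0$ is cold, $(v_2,v_1)$ is the only incoming edge of $v_1$ with a tainted tail. Since $v_1$ is cold and released, it has a non-tree edge from a hot peer or a tree edge from a released peer. This edge must be $(v_2,v_1)$, and as $v_2$ is cold, it is a tree edge. Thus a waiting chain uses only tree edges after its first step, and has length at most $r+1$.

An unreleased peer of $T_f$ has only unreleased ancestors, so it has $h_f\le r$. The trails of an untainted peer succeed and avoid released peers, so such a peer has $h_f\le r+L$.

Let $v$ be cold and released, and let $u\to p\to v$ be the last two edges leading to $v$ in flow graph $f$. Here $p\ne s$, because $v$ is outside the crown. If $(u,p)$ is not open, then $p$ is an unreleased peer of $T_f$. Otherwise $u$ is untainted by (R4). In both cases $h_f(v)\le r+L+2$.

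Finally, a cold unreleased peer has no non-tree edge from a hot peer, by (H2) and (T2). Its $f$-trail therefore runs through cold unreleased peers until it meets a cold released peer or an unreleased peer of $T_f$. This takes at most $L$ steps. ∎

### D. Distance to the Hot Peers

Suppose that $v$ applies (R2) and has parents $p_1,\dots,p_M$. Under a uniformly random assignment, each flow uses each incoming edge with probability $1/M$. Hence the minimizing assignment satisfies
$$W(v)\le\sum_f\frac1M\sum_mM^{1+\delta_f(p_m)}=\sum_mW(p_m). \tag{2}$$
So on a tree of released peers, the lag is at most $\log_M$ of the size of the tree, plus a constant. The next proposition extends this to unreleased peers and to cycles.

**Proposition 3.** *Suppose that the conclusions of Lemma 1 hold and that $\bar w\le K\ln N$ on $H$ for a constant $K$. For large $N$, rules (R1)–(R3) are consistent and change only released peers, and $W(v)\le C_3\bar w(v)$ for all $v\in H$. Here $C_3$ depends only on $M$ and $K$.*

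The proof is in Appendix F.

*Proof of Theorem 1.* By Lemma 1 and Proposition 2, the hypotheses of Proposition 3 hold w.h.p. Let $v$ be hot, and let $f$ be a flow that $v$ does not assign to a loop. After $\delta_f(v)$ backward steps in flow graph $f$, we reach a cold peer or an unreleased peer of $T_f$. By Lemma 4,
$$h_f(v)\le r+2L+2+\log_M\big(C_3\bar w(v)\big).$$
Together with Lemma 4 and Proposition 2, this proves parts 1 and 2.

For part 3, Phase 1 takes $Mr$ rounds. Each graph $U_{H_i}(v)$ has $O(\ln N)$ peers. By forwarding lists along the edges of $G[H_i]$, each $v\in H_i$ learns this graph and the local data of its peers in $O(\ln N)$ rounds, using messages of $O(\ln^2N)$ bits. Releases pass down $T$ in $r$ rounds, and conditions (H1)–(H3) then need $O(L)$ rounds. There are $O(\ln N)$ iterations. Afterwards each hot peer $v$ learns $U(v)$ in the same way and simulates (R1)–(R3) on it. Rule (R4) takes $O(r)$ more rounds. ∎

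Theorem 2 is proved in Appendix G.

## V. Conclusions

For fixed $M\ge2$, a union of $M$ random permutations or Hamiltonian cycles can w.h.p. serve every peer at the capacity of its incoming edges. The worst and average delays exceed those of flooding a single chunk by only a constant. The constant given by our proof is large, and its best value remains open. Our algorithm also works on a snapshot of the network. We have not analyzed how to update the assignment after an arrival or departure more cheaply than by recomputing it.

## Appendix

### A. Proof of Lemma 1

In either model, suppose that $i\le N/2-1$ edges of a layer are known. A further edge with a given tail has any given head with probability at most $1/(N-i-1)\le2/N$. In particular, any $e=O(\ln N)$ specified edges, with specified layers, are all present with probability at most $2N^{-e}$.

At most $M^{d+1}$ invitations are sent from depth $d$, and meanwhile $|T|\le2M^{d+1}$. So $R_d$ is dominated by a binomial variable with mean
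$$\mu_d=4M^{2d+2}/N\le 2^{-(r-d)}M^d/50 .$$
We have $\sum_{d\le d_0}\mu_d=O(N^{-1/3})$. For $d>d_0$, the threshold $\theta_d=\frac1{24}(3/4)^{r-d}M^d$ is at least $2\mu_d$. Chebyshev's inequality gives $P[R_d>\theta_d]\le4\mu_d/\theta_d^2=O(M^{-d})$. Summing over $d$ proves part 1.

Part 2 fails with probability at most
$$\sum_{k\le3\ln\ln N}N^k(Mk^2)^{k+1}\cdot2N^{-k-1}=N^{-1+o(1)}.$$

For part 3, suppose that a crown peer $z$ has a parent on a short cycle $Q$. Take $Q$, the edge from $Q$ to $z$ if $z\notin Q$, and the tree path from $s$ toward $z$ up to its first peer in $V(Q)\cup\{z\}$. This graph contains $s$ and has as many edges as vertices. It has at most $N^{1/3+o(1)}$ possible shapes, including layer labels. Each shape occurs with probability at most $2/N$. ∎

### B. Proof of Lemma 2

A refused invitation from depth $i$ removes $M^{d-i-1}$ potential peers of depth $d$. So for $1\le d\le r$, the number of peers of $T_f$ at depth $d$ is at least
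$$M^{d-1}-\sum_{i<d}R_iM^{d-i-1}\ge\tfrac78M^{d-1}. \tag{3}$$

Let the specified edge lie in layer $m$, and consider the peers whose outgoing edge in this layer is unknown. Call such a peer *restricted* if it lies in $T$ at a depth $d<r$, and *free* otherwise. A restricted peer had its invitation refused, so $d>d_0$. All we know about its child is that it joined $T$ before stage $(d,m)$. There is no constraint on a free peer. The unknown part of the layer is a uniform bijection subject to these constraints.

The allowed sets of children are nested. We can therefore generate the bijection by letting the restricted peers, in order of increasing depth, choose uniformly among their unused allowed children, and then matching the free peers uniformly. The result is uniform because the number of options at each step does not depend on the earlier choices.

The allowed set of a restricted peer of depth $d$ contains all peers of depth at most $d$. Its members can be used up only by layer-$m$ edges from depth less than $d$, by restricted peers of depth $d$, and by revealed edges. By (3), the peer has at least $\frac78M^d-R_d-\ln^4N\ge M^d/2$ options. So it equals $u$ with probability at most $2M^{-d}$. It follows that
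$$P[a(u)=i]\le\tfrac1{12}(3/4)^i\qquad(i\ge1),$$
and that $u$ is free with probability at least $3/4$.

There are at least $N/2$ free peers, all equally likely to be $u$. Each thus has probability between $3/(4N)$ and $2/N$. By (3), at least $\frac23M^{r-1}$ of them lie in $T_f$, so $P[u\in T_f]\ge M^{r-1}/(2N)\ge\epsilon$.

A block rooted at depth $d_0$ has at most $M^{d-d_0}$ peers of depth $d$. It therefore contains $u$ with probability at most $2(r+1)M^{-d_0}\le N^{-0.3}$. Any other block contains $u$ with probability at most $2/N$.

The claims for a uniform peer hold because at most $M^{r-i}$ peers have height $i\ge1$, and each block has at most $2M^{r-d_0}$ peers. ∎

### C. Proof of Lemma 3

Put $\rho=\sigma/L$, so that $g/L+\xi\le\rho$. The implied constants in this proof do not depend on $L$.

A vertex of $\Gamma$ is a *leaf* if its in-degree is zero and a *branch* if its in-degree is at least two. It is *split* if its out-degree, counting virtual edges, is at least two. There are at most $\xi$ split vertices. They have at most $2\xi$ outgoing edges, which we call *split edges*.

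**Branches and links.** Every vertex of $X$ has an incoming edge, and reasons of types 2 and 3 end in $X$. So each leaf is the far end of a failed trail. Choose one such trail per leaf. It has no repeated vertex, since otherwise it would be eventually periodic and its far end would have an incoming edge. Two trails that share an edge continue together until one ends, so the chosen trails are edge-disjoint. Hence there are at most $g/L$ leaves.

Since $\sum_y(\operatorname{indeg}y-1)=\xi-q$, there are at most $g/L+\xi\le\rho$ branches. A vertex with a type 3 reason is a branch or a child of one. So there are $O(\rho)$ such vertices and $O(\rho)$ links.

**Tree edges.** If a tree edge of $\Gamma$ enters $y\in X$, then $y$ is a branch or has a type 3 reason, because the other reasons begin with a non-tree edge. There are thus $O(\rho)$ tree edges entering $X$. The initial two edges of the links contribute $O(\rho)$ tree edges. The climbs whose top is not tall contribute $O(\rho L)=O(\sigma)$.

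Consider a climb with a tall top $x$, so that $x\in X$. If the climb lies in $X$, its edges have been counted. Otherwise, descend from $x$ to the first edge $(x',x'')$ of the climb with $x''\notin X$, and call this edge an *exit*. The edges above it have been counted, and
$$a(x')\le a(x)<Mw_X(x)\le Mw_X(x'). \tag{4}$$

The *run* of a tree edge is the longest path of tree edges of $\Gamma$ that begins with it and has no split inner vertex. Its length is at most the height of its first vertex. Every uncounted tree edge lies on the run of an exit or of a split edge. The runs of split edges have at most $2\xi r$ edges in total.

Suppose that $U_X(x')$ contains a split vertex. Take a path from that vertex through $G[X]$ that ends with the exit $(x',x'')$. The last split edge on this path determines the exit, since from there the path is forced until it first leaves $X$. So there are at most $2\xi$ such exits, and their runs have at most $2\xi r$ edges.

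For any other exit, every vertex of $U_X(x')$ has a unique outgoing edge, and determines the exit in the same way. These graphs $U_X(x')$ are therefore pairwise disjoint and have $\operatorname{cyc}=0$. By (4), the runs of these exits have at most $M(2|X|+A)$ edges in total.

Each vertex of $X$ has an incoming edge, so $|X|\le g+O(\rho)$. Since $r\le2\ln N$, we conclude that $t=O(\sigma)$, and hence $n+q=O(\sigma)$.

**Bends.** At most $M(q+2\rho)$ edges enter roots, branches or split vertices. Let $e=(u,y)$ be any other bend. Then $y$ has one incoming edge and one outgoing edge, and their default flows differ.

The edge $e$ belongs to a reason: if $y\in X$, it begins the reason for $y$, and otherwise it is not in $G[X]$. It cannot follow another edge of the same trail or climb, since the two would have the same default flow. This leaves three cases.

*(i)* The edge $e$ is one of the first two edges of a link, or begins one of its other three parts. There are $O(\rho)$ such edges.

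*(ii)* The edge $e$ is a type 2 reason. Then $y$ is tall and has no incoming tree edge in $\Gamma$. Such vertices lie in different components of the forest of tree edges. By (1), there are at most $(t+A)/L=O(\rho)$ of them.

*(iii)* The edge $e$ begins a type 1 reason $y=u_0,u_1,\dots,u_L$. If no $u_i$ is split, then following outgoing edges from any $u_i$ with $i\ge1$, until the default flow changes, recovers both $y$ and $i$. These trails thus have $L$ distinct edges each and are edge-disjoint, so there are at most $g/L$ of them. Otherwise, let $u_i$ be the first split vertex. The split edge $(u_i,u_{i-1})$ recovers $y$ in the same way, so there are at most $2\xi$ such trails.

In total there are $O(\rho+q)$ bends. ∎

### D. Proof of Proposition 1

**Encoding.** We explore a certificate backward, keeping a list of peers that initially holds the roots. Go through the positions of the list in order, and at each position go through the flows in order. If the default flow-$f$ edge into the current peer is an unused edge of $\Gamma$, start a *stroke*. The stroke follows default flow-$f$ edges backward for as long as they are unused edges of $\Gamma$, appending each peer reached to the list.

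Every edge is used exactly once, because every vertex reaches a root. A straight edge never begins a stroke: its head is listed only once, by a stroke that then continues along it. So there are at most as many strokes as bends.

The exploration is described by a *program* $(I,J)$. Here $I$ is the set of pairs (position, flow) at which strokes start, and $J$ is the set of step numbers at which they end. A program can be run on any network with tree $T$ and any roots. We abort the run if it is ill-defined, repeats an edge, uses an edge that is not open, or exceeds $\ln^4N$ steps.

**One program.** Fix a program with $b$ strokes. Its *random steps* are the $q$ choices of roots and the steps along non-tree edges. All other steps are determined by $T$ and the past. For a random step reaching $u$, put
$$Y=1+a(u)+\ln N\cdot\mathbf 1[\text{the block of }u\text{ was visited earlier}].$$
By Lemma 2, the indicator has conditional probability at most $2N^{-0.3}\ln^4N=o(N^{-1/4})$. Also $\frac34e^{1/4}<1$. The Cauchy–Schwarz inequality thus gives $E[e^{Y/8}\mid\text{past}]\le C_0$ for an absolute constant $C_0$. By Jensen's inequality, we can fix $\lambda\in(0,1/8)$, independent of $L$, such that
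$$E[e^{\lambda Y}\mid\text{past}]\le C_0^{8\lambda}\le1+\epsilon/2 .$$

Call a non-tree step of a flow-$f$ stroke a *hit* if it reaches $T_f$. By Lemma 2, every non-tree step satisfies
$$E[e^{\lambda Y-\mathbf 1[\text{hit}]}\mid\text{past}]\le1+\epsilon/2-(1-e^{-1})\epsilon\le1 .$$
After a hit, a stroke uses only tree edges. So there are at most $b$ hits. Multiplying the conditional bounds and applying Markov's inequality, we obtain
$$P\Big[\text{the run is completed and }\sum Y\ge k\Big]\le2^qe^{b-\lambda k}. \tag{5}$$

Suppose that the run traces $\Gamma$, and that $\nu$ of its random steps reach a block visited earlier. Tree steps stay within a block, so $\Gamma$ meets exactly $g+q-\nu$ blocks. Its tree edges form a forest with $|V(\Gamma)|-t$ components, each inside a block. Hence $g+q-\nu\le|V(\Gamma)|-t$, that is, $\nu\ge\xi$. Therefore $\sum Y\ge\sigma$.

**Union bound.** Let $k\ge1$ be an integer, and consider certificates with $k\le\sigma<k+1$. By Lemma 3, their lists have length at most $2C_1k$, and they have at most $\beta=C_1(2k/L+q)$ strokes. For any $z\in(0,1]$, the number of programs to consider is at most
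$$z^{-2\beta}(1+z)^{2(M+1)C_1k}.$$
Take $z=\lambda/(8(M+1)C_1)$, and then an integer $L\ge8C_1\ln(e/z^2)/\lambda$. By (5), the total probability is at most
$$2^q(e/z^2)^{\beta}e^{-3\lambda k/4}\le\big(2(e/z^2)^{C_1}\big)^qe^{-\lambda k/2}.$$
Summing over $k$ proves the proposition with $c=\lambda/2$. ∎

### E. Proof of Proposition 2

We work in the permutation model, given a good $T$, and show that the failure probability is $O(N^{-M-1})$. In the Hamiltonian model, the probability that $T$ is good and the proposition fails is then $O(1/N)$. Lemma 1 finishes the proof in both models.

Choose $K\ge1$ with $cK\ge M+2$. Let $\mathcal E$ be the event that every certificate with one root and at most $\ln^4N$ edges has cost at most $K\ln N$. By Proposition 1 and a union bound over the root, $\mathcal E$ fails with probability $O(N^{-M-1})$. On $\mathcal E$, Lemma 3 shows that every such certificate has $|X|\le\ell:=C_1K\ln N$.

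**Premises.** The *rank* of $y\in H$ is the least $i$ with $y\in H_i$. Fix a reason showing that $y\in\Psi(H_{i-1})$, and define a set $P(y)\subseteq H_{i-1}$ of *premises*. For type 1 it is empty, and for type 2 it is the tail of the edge. For type 3 it contains the far ends of the links. If a link relies on (T1) at its far end $x$, we also include the $r$ peers of $U_{H_{i-1}}(x)$ nearest to $x$, or all of them if there are fewer.

Thus $|P(y)|\le2r$. The reason remains valid for every $X\supseteq P(y)$, because $w_X(x)\ge\min\{w_{H_{i-1}}(x),2r\}$. For the same reason $y\in\Psi(P(y))$. So if $i\ge2$, some premise has rank exactly $i-1$.

For $Z\subseteq H$, let $\overline Z$ be its closure under taking premises. Let $\Gamma(Z)$ be the union of $G[\overline Z]$ and the chosen reasons for the peers of $\overline Z$. It has $O(|\overline Z|\ln N)$ edges. If roots are chosen in $Z$ so that every peer of $Z$ reaches one in $G[Z]$, then $(\overline Z,\Gamma(Z))$ is a certificate.

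**One root.** Assume $\mathcal E$. We show by induction on rank that $|\overline{\{y\}}|\le\ell$. The induction hypothesis gives $|\overline{\{y\}}|\le1+2r\ell$. So $\Gamma(\{y\})$ has $O(\ln^3N)$ edges, and $\mathcal E$ yields the claim. It follows that all ranks are at most $\ell$, which bounds the number of iterations.

Suppose that $U(v)$ had more than $\ell$ peers, and let $Z$ be the $\lfloor\ell\rfloor+1$ nearest to $v$. Then $\Gamma(Z)$ would be a certificate with root $v$, with $O(\ln^3N)$ edges and with $|\overline Z|>\ell$. This contradicts $\mathcal E$.

Hence $\Gamma_v=\Gamma(V(U(v)))$ has $O(\ln^3N)$ edges, and its cost with root $v$ satisfies $\sigma_v\le K\ln N$. Its set $X$ has at most $\ell$ peers, so it in fact has $O(\ln^2N)$ edges. Since $U(v)\subseteq\Gamma_v$ and $\operatorname{cyc}(\Gamma_v)=\xi$,
$$\bar w(v)\le2|X|+A+r\xi\le(2C_1+2)\sigma_v. \tag{6}$$

**Many roots.** For an integer $1\le k\le K\ln N$, let $\phi_k$ be the fraction of all peers that are hot and have $\sigma_v\ge k$. Choose $q=\lceil(M+2)\ln N\rceil$ independent uniform peers $v_1,\dots,v_q$. Suppose that $\mathcal E$ holds and that all of them are counted by $\phi_k$. Then $\Gamma\big(\bigcup_iV(U(v_i))\big)$ is a certificate with these roots and $O(\ln^3N)$ edges.

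A weak component of this certificate with $q'$ roots contains some $\Gamma_{v_i}$, and its excess is its cycle-space dimension plus $q'-1$. Its cost is therefore at least $k+(q'-1)\ln N\ge q'k/K$. Cost is additive over components, so the total cost is at least $qk/K$. By Proposition 1,
$$E[\phi_k^q\mathbf 1_{\mathcal E}]\le(C_2e^{-ck/K})^q .$$

By Markov's inequality, the probability that $\mathcal E$ holds and $\phi_k>eC_2e^{-ck/K}$ is at most $e^{-q}\le N^{-M-2}$. Take a union bound over $k$. If $k$ is the integer part of the $j$-th largest $\sigma_v$, then $j/N\le\phi_k\le eC_2e^{-ck/K}$. Hence $k=O(\ln(2N/j))$, and (6) completes the proof. ∎

### F. Proof of Proposition 3

Constants in this proof may depend on $K$.

**Consistency.** By Lemma 1(2), distinct short cycles are disjoint. Also, a peer has at most one incoming edge with a looped tail, and has none if it lies on a short cycle other than a loop. So (R1) and the rule for selected peers in (R3) never conflict.

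The peers to which these two rules apply lie outside the crown by Lemma 1(3), and unmarked peers do so by definition. Each such peer $v$ has $\operatorname{cyc}(U(v))\ge1$, and so is triggered by (T1). Finally, the waiting in (R3) ends. Indeed, $S$ is strongly connected and contains a marked peer, so following unique incoming edges backward from an unmarked peer leads to a marked one.

**Exceptional peers are few.** Let $v\in H$. By the definition of load, $\operatorname{cyc}(U(v))\le K\ln N/r=O(1)$. In particular, $U(v)$ has $O(1)$ loops.

Regard $U(v)$ as a subgraph rooted at $v$. It has $t+A\le\bar w(v)$. Different crown peers lie in different blocks, so by (1), $U(v)$ contains at most $\bar w(v)/(r-d_0)=O(1)$ crown peers. Inequality (1) also gives $a(p)\le\bar w(v)$ for $p\in U(v)$, and so
$$\bar w(p)\le2\bar w(v)\qquad(p\in U(v)). \tag{7}$$

Let $S$ be a strong component with $|S|\ge2$, and let $v\in S$. The number of short cycles in $G[S]$ is at most $\operatorname{cyc}(U(v))$, and so is the number of its peers with in-degree at least two. Every looped parent of a peer of $S$ lies in $U(v)$. Hence $S$ has $k=O(1)$ marked peers.

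Consider the backward walk defining $\delta_f(v)$, where $v$ does not assign $f$ to a loop. It uses only open edges. If it stays in $S$ for $2k+2$ edges, then by (R3) each of its first $k+1$ disjoint pairs of consecutive peers contains a marked peer. Some peer is then repeated, which gives a short cycle carrying only flow $f$. This cycle cannot be a loop, by (R1) and the choice of $f$. It cannot be any other short cycle, by (R3).

So there is a constant $J$ such that every such walk stops, or leaves the strong component in which it starts, within $J$ edges. This is also true of components with one peer.

**Induction.** Call a hot peer $v$ *regular* if it is outside the crown, has no looped parent, and lies on no undirected cycle of $U(v)$. Loops and pairs of parallel edges count as cycles. A regular peer forms a strong component by itself. Call all other components *irregular*, and let $\kappa(v)$ be the largest number of irregular components met by a path of $G[H]$ ending at $v$.

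Along such a path, $\operatorname{cyc}(U(\cdot))$ is nondecreasing. It increases strictly on entering a component containing a peer $y$ that lies on an undirected cycle of $U(y)$. Each remaining irregular component is a crown peer or a child of a looped peer. Hence $\kappa(v)=O(1)$.

With $\Lambda=2M^{J+1}$, it now suffices to prove
$$W(v)\le M^2\Lambda^{\kappa(v)}\bar w(v). \tag{8}$$
We use induction over the components, upstream first. Note that a cold peer has $W=M$.

If the component $S$ of $v$ is irregular, then every $p\in U(v)\setminus S$ has $\kappa(p)\le\kappa(v)-1$. By the choice of $J$, the induction hypothesis and (7),
$$W(v)\le M\cdot M^J\cdot M^2\Lambda^{\kappa(v)-1}\cdot2\bar w(v),$$
which is (8).

If $v$ is regular, the graphs $U(p)$, taken over the edges $(p,v)$ with $p$ hot, are pairwise disjoint. So $w(v)$ equals $2+\sum_pw(p)$ plus the heights of the hot non-tree parents. A tree parent has height $a(v)+1$. Therefore
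$$\sum_{p\text{ hot}}\bar w(p)\le\bar w(v)-1,\qquad\sum_{p\text{ hot, non-tree}}\bar w(p)\le w(v)-2 .$$
If $v$ is released, (2) gives
$$W(v)\le M^2+M^2\Lambda^{\kappa(v)}(\bar w(v)-1),$$
which implies (8). If $v$ is not released, then $Mw(v)\le a(v)$ by (T1). In this case $v\in T$, and the flow on its tree edge has lag zero. Hence
$$W(v)\le1+M\sum_{p\text{ non-tree}}W(p)\le M^3\Lambda^{\kappa(v)}w(v)\le M^2\Lambda^{\kappa(v)}a(v).$$
This proves (8). ∎

### G. Proof of Theorem 2

Work in the permutation model. Process the peers in breadth-first order from $s$, taking any unprocessed peer when the queue is empty. On processing a peer, reveal its $M$ children. In each layer, the new child is uniform among the peers not yet used as children in that layer. The $M$ sequences of children are therefore independent uniform orderings of $V$.

Let $B_k$ be the set of peers that are not among the first $k$ in any ordering. It is the intersection of $M$ independent uniform sets of size $N-k$. A hypergeometric variable $Z$ satisfies
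$$P[Z\le(1-\eta)EZ]\le e^{-\eta^2EZ/2}$$
by [17, Theorem 2.10]. Apply this to the successive intersections with $\eta=1/(4M)$. With probability $1-e^{-\Omega(\sqrt N)}$,
$$|B_k|-1\ge\tfrac12N(1-k/N)^M\quad\text{for all $k$ with }(1-k/N)^M\ge N^{-1/2}.$$
The failure probability is $o(N^{-M})$, so this also holds w.h.p. in the Hamiltonian model.

Let $y_d$ be the fraction of peers at distance greater than $d$ from $s$. For $k=N(1-y_d)$, the peers at distance greater than $d+1$ are exactly those of $B_k\setminus\{s\}$. Thus $y_{d+1}\ge y_d^M/2$ whenever $y_d^M\ge N^{-1/2}$.

Put $d_1=\lfloor\log_MN\rfloor-2$. At most $2M^{d_1}\le N/2$ peers lie within distance $d_1$, so $y_{d_1}\ge1/2$. By induction,
$$y_{d_1+i}\ge2\cdot4^{-M^i}\qquad\text{whenever }4^{M^i}\le\sqrt N .$$

Given $j\le N/2$, let $i\ge0$ be the least integer with $4^{M^{i+1}}>\sqrt{N/j}$. If $i=0$, then $Ny_{d_1}\ge j$. If $i\ge1$, then $Ny_{d_1+i}\ge\sqrt{Nj}\ge j$. In both cases the $j$-th largest distance exceeds $d_1+i$. Finally,
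$$M^{i+1}\ln4>\tfrac12\ln(N/j)\ge\tfrac14\ln(2N/j),$$
so $i\ge\log_M\ln(2N/j)-O(1)$. ∎
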